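# When Is Variance Alignment Unbeatable? An Exact Theory of Data Selection for Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on CLIP pretraining have produced a puzzle. Selection by Variance Alignment Score (VAS), which concentrates the training covariance, works well, while classical optimal design, which spreads it, can lose to random sampling. We resolve this puzzle in the linear latent model. For the softmax CLIP loss, with sample size proportional to the number of encoder parameters, we compute the exact limiting zero-shot accuracy after selection. The formula covers every algorithm that inspects all images and all latent vectors. Under a capacity condition, it also covers every per-sample filter on image-text pairs. Accuracy depends only on the selected cross-covariance, and a direction of strength $\sigma$ is learned with overlap $(1-d/(n\sigma^2))_+$. We use this to solve the selection problem for pools of orthogonal concepts. On balanced pools, VAS is optimal for every target if and only if the pool is below an explicit size. On the same pools, A- and V-optimal designs can be at chance. We also show that arbitrary per-sample filters can be replaced by bilinear scores.

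## 1 Introduction

The accuracy of a CLIP model (Radford et al., 2021) depends strongly on which web pairs are kept for training (Gadre et al., 2023). Wang et al. (2024a) proposed choosing the subset $S$ by its covariance $\Sigma_S$. Their VAS rule maximizes $\operatorname{Tr}(\Sigma_{\rm test}\Sigma_S)$, and its target-free variant VAS-D maximizes $\operatorname{Tr}(\Sigma_S^2)$. Both concentrate the data on few directions. Classical A- and V-optimal designs do the opposite: they minimize $\operatorname{Tr}(\Sigma_S^{-1})$ and $\operatorname{Tr}(\Sigma_{\rm test}\Sigma_S^{-1})$ (Pukelsheim, 2006). In that paper's experiments with image embeddings, VAS-D beat random sampling and both classical designs lost to it.

Existing theory does not explain this, nor does it say whether another algorithm could beat VAS. The original analysis replaces both the softmax loss and the accuracy by linear functions, and treats the noise as independent of the subset. To rank selection rules at a fixed budget, one needs an exact answer that is valid for all of them.

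We give such an answer for linear encoders from $\mathbb R^d$ to $\mathbb R^r$, trained on $n\asymp rd$ pairs. We first show that the softmax loss becomes quadratic on all subsets of the pool simultaneously (Lemma 5.1). We then determine the trained model and its accuracy (Theorem 5.2). The selection rule may have unlimited computation and may know the true encoders.

The formula has a threshold: a direction with too little variance is not learned at all. Spreading a small budget evenly can therefore leave every direction unlearned. For pools of orthogonal concepts, we derive an optimal strategy (Sec. 4) and identify exactly when VAS matches it on balanced pools (Theorem 6.1). We also show that bilinear scores are as expressive as arbitrary per-sample filters, and that cross-modal scores copy the teacher's errors into the data (Corollary 5.3).

## 2 Related Works

**Selection for contrastive learning.** Ji et al. (2023) and Nakada et al. (2023) connect linear contrastive learning to the SVD of a cross-covariance. Baptista et al. (2025) solve population problems for Gaussian data. Covariance-based selection is developed by Wang et al. (2024a,b) and Joshi et al. (2024). The closest analysis of filtering is by Pareek et al. (2025), who obtain error rates for one teacher-based filter under a linear loss, well above the recovery threshold. They also observe that selected mismatched pairs can carry signal. Our results concern the softmax loss, hold on both sides of the threshold, and cover whole classes of rules.

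**High-dimensional data selection.** Sorscher et al. (2022) and Kolossov et al. (2024) derive asymptotics for score-based selection in supervised learning. Gu et al. (2025) find thresholds in data mixing that come from limited model capacity. The threshold here comes from sampling noise.

**Spiked random matrices.** The threshold and overlap for a fixed number of spikes are classical (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Mergny and Zdeborová (2025) and Swain et al. (2025) treat unselected cross-covariances. Huang (2018) and Shmalo (2026) treat growing rank, the latter by the inertia count that we also use. Our additions are the reduction of the softmax loss to such a model and the proof that the model survives selection. For per-sample filters we use the universality theorem of Brailovskaya and van Handel (2024).

## 3 Problem Setup

A pool contains $N$ image-text pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$. We keep a subset $S$ of size $n$ and train two linear encoders with embedding dimension $r$. Their product is a matrix $W$ of rank at most $r$, with similarities $s_{ij}=x_i^\top Wy_j$.

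**CLIP loss.** Let $B=m+1$ be the batch size, and let $i,j_1,\dots,j_m$ be uniformly random distinct elements of $S$. Up to the additive constant $\log m$, the expected minibatch loss is

$$
L_S(W)=\mathbb E\Big[\tfrac12\log\frac{e^{s_{ii}}+\sum_k e^{s_{ij_k}}}{m}+\tfrac12\log\frac{e^{s_{ii}}+\sum_k e^{s_{j_ki}}}{m}-s_{ii}\Big].
$$

**Covariances.** Each pair has latent vectors $z_i,z_i'\in\mathbb R^r$, which a perfect teacher would recover. Put

$$
\Sigma_S=\frac1n\sum_{i\in S}z_iz_i'^\top,\qquad \Gamma_S=\frac1n\sum_{i\in S}x_iy_i^\top,\qquad \Sigma_{\rm test}=\mathbb E_{\rm test}\,zz'^\top .
$$

We write $s_j(A)$ for the $j$-th largest singular value, $\|A\|$ for the operator norm, and $\Phi$ for the standard normal distribution function.

## 4 Data Filtering Strategy

This section describes the strategy for matched pairs ($z=z'$) and orthonormal encoders. Sections 5 and 6 justify it.

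### 4.1 A Truncated Design Criterion

Let

$$
q(\theta)=(1-\theta^{-2})_+,\qquad \Theta_S=\sqrt{n/d}\;\Sigma_S .
$$

By Theorem 5.2, a test image with latent $z$ is classified with normalized margin $z^\top q(\Theta_S)z/\sqrt{2r}$. The mean margin is proportional to

$$
J(S)=\operatorname{Tr}\big(\Sigma_{\rm test}\,q(\Theta_S)\big).
$$

This criterion contains both competing principles. If all eigenvalues of $\Theta_S$ exceed one, maximizing $J$ means minimizing $\operatorname{Tr}(\Sigma_{\rm test}\Sigma_S^{-2})$, a criterion of the classical kind. If instead the pool is so small that every subset has $\|\Theta_S\|\le u\le\sqrt3$, then

$$
J(S)\le \frac{q(u)}{u}\operatorname{Tr}(\Sigma_{\rm test}\Theta_S),
$$

because $q(\theta)/\theta$ is nondecreasing up to $\sqrt3$. The right side is a multiple of the total VAS. Equality holds when every eigenvalue is $0$ or $u$.

### 4.2 Main Strategy

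A *concept pool* has $N_k$ pairs with $z=z'=\pm(\kappa\sqrt r)^{1/2}e_k$, for $k=1,\dots,r$ and a fixed $\kappa>0$. The target draws concept $k$ with probability $\tau_k$. Define

$$
n_*=\frac{\sqrt{nd}}{\kappa\sqrt r},\qquad g(\theta)=\Phi\big(\kappa\,q(\theta)/\sqrt2\big)-\tfrac12 .
$$

If $n_k$ pairs of concept $k$ are kept, the limiting accuracy is $\frac12+\operatorname{Adv}(S)$, where

$$
\operatorname{Adv}(S)=\sum_k\tau_k\,g(n_k/n_*).\tag{1}
$$

The gain per pair, $g(\theta)/\theta$, has a unique maximizer $\theta_*\in(1,\sqrt3)$.

> **Algorithm 1: Threshold-aware selection**
>
> **Step 1.** Put $u_k=N_k/n_*$ and $t_k=\min(u_k,\theta_*)$. Let $\hat g_k(\theta)=\theta g(t_k)/t_k$ on $[0,t_k]$, and $\hat g_k=g$ on $[t_k,u_k]$.
>
> **Step 2.** Maximize the concave function $\sum_k\tau_k\hat g_k(\theta_k)$ subject to $0\le\theta_k\le u_k$ and $\sum_k\theta_k=n/n_*$. Choose a maximizer with at most one $\theta_k$ in $(0,t_k)$.
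>
> **Step 3.** Keep $\theta_kn_*$ pairs of concept $k$, rounded so that the total is $n$.

**Small allocations are wasted.** A concept with at most $n_*$ pairs contributes nothing to (1). With at most one exception, the algorithm drops a concept, keeps it whole, or gives it at least $\theta_*n_*$ pairs. Passing to the concave envelope is a standard device for such allocation problems (Udell and Boyd, 2016).

**VAS needs a frequency correction.** The VAS of a pair from concept $k$ is proportional to $\tau_k$. When all $u_k\le\theta_*$, Step 2 is a linear program, and the algorithm keeps the pairs with the largest values of

$$
\mathrm{VAS}_i\cdot g(u_k)/u_k .\tag{2}
$$

The second factor favors frequent concepts, as VAS-D does. Throughout, ties between scores are broken concept by concept.

## 5 Theoretical Interpretation

### 5.1 Theoretical Setup

**Training data.** We use the linear model of Wang et al. (2024a):

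$$
x_i=G_vz_i+\xi_i,\qquad y_i=G_lz_i'+\xi_i' .
$$

Here $G_v,G_l\in\mathbb R^{d\times r}$ have orthonormal columns, and the noises are independent $\mathcal N(0,I_d)$ vectors. Call a law of $(z,z')$ *regular* if, for a fixed $K$,

$$
\|z\|^2,\|z'\|^2\le K\sqrt r\ \text{ a.s.},\qquad \|\mathbb Ezz^\top\|,\|\mathbb Ez'z'^\top\|\le K/\sqrt r .
$$

The pool latents are arbitrary, subject to their empirical law being regular. In particular, pairs may be mismatched. We use this scale in place of unit norm because it keeps the accuracy nontrivial when the signal is spread over $r$ directions.

We let $r\to\infty$ and $r/d\to0$. The ratios $\alpha=n/(rd)$ and $p=n/N$ stay in compact subsets of $(0,\infty)$ and $(0,1]$.

**Test data.** Test pairs follow the same model with any regular latent law.

**Selection rules.** We consider two classes, each with a *selected cross-covariance* $M$.

- **(V) Joint vision-side rules.** $S$ is any randomized function of all images, all latents $z_i,z_i'$, the true encoders and the target. It may use everything except the caption noise. Put $M=G_v\Sigma_SG_l^\top$.
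- **(F) Per-sample filters.** The latents are i.i.d. from a regular law. Each pair is kept independently with probability $w(x_i,y_i,z_i,z_i')$, for any measurable $w$ with $\mathbb Ew$ bounded away from zero. Put $n=|S|$ and $M=\mathbb E[w\,xy^\top]/\mathbb Ew$.

Class (V) includes VAS, VAS-D and the classical designs, computed from a perfect teacher or from any image teacher.

For (F) we also assume $r/\log^4d\to\infty$ and the *capacity condition* $\sqrt{n/d}\,s_{r+1}(M)\le1+o(1)$. This says that the embedding has room for all learnable directions. It holds, for example, if $\operatorname{rank}M\le r$ or $\alpha\|M\|_F^2\le1$. It is automatic for (V).

**Model and training.** Fix $0\le b_0\le b_1<\infty$ with $b_1>0$. Let $\mathcal W$ consist of the matrices of rank at most $r$ with $\sqrt r\,s_j(W)\in[b_0,b_1]$ for $j\le r$. The case $b_0=b_1$ gives orthonormal encoders at a fixed temperature. For rules in (V) that use neither noise, we also allow *unconstrained* encoders, $[b_0,b_1]=[0,\infty)$. The trained model $\hat W$ is any point of $\mathcal W$ whose loss is within $1/B$ of the infimum.

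**Goal and metric.** For a test pair $(x,y)$ and an independent test caption $\tilde y$, the zero-shot accuracy is

$$
\mathrm{AC}(W)=\mathbb P(x^\top Wy>x^\top W\tilde y).
$$

We write $Y\approx Y'$ if, for every $\varepsilon>0$ and every sufficiently large fixed $B$, $\mathbb P(|Y-Y'|>\varepsilon)\to0$ as $d\to\infty$.

### 5.2 Generalization Guarantees

Full proofs are in Appendix A. **We begin by showing that cross-covariance controls the softmax loss, however the subset is chosen.** Let

$$
Q_S(W)=\tfrac12\|W\|_F^2-\langle W,\Gamma_S\rangle,\qquad \mathcal B=\{W:\operatorname{rank}W\le r,\ \|W\|\le b/\sqrt r\}.
$$

**Lemma 5.1 (The loss is quadratic on every subset).** For fixed $b<\infty$ and $p_0>0$,

$$
\max_{|S|\ge p_0N}\ \sup_{W\in\mathcal B}|L_S(W)-Q_S(W)|\approx0 .
$$

*Proof sketch.* ① Subsets and encoders together have metric entropy $O(N)$. ② The contribution of the negatives is an $O((rN)^{-1/2})$-Lipschitz function of the image noise. It concentrates at speed $rN$, which beats this entropy, and its limit is $\frac12\|W\|_F^2$. ③ The positive similarities are uniformly integrable, so they contribute little to the softmax denominator. ∎

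**We can now give the exact accuracy.** Write $\sqrt{n/d}\,M=\sum_j\theta_j\mathbf u_j\mathbf v_j^\top$ for the SVD, with $\theta_j$ decreasing. Let $\lambda(\theta)=\theta+1/\theta$ for $\theta\ge1$ and $\lambda(\theta)=2$ otherwise, so that $\lambda'=q$. With $\operatorname{clip}$ denoting projection onto $[b_0,b_1]$, put

$$
a(\theta)=\operatorname{clip}\frac{\lambda(\theta)}{\sqrt\alpha},\qquad
\bar a^2=\frac1r\sum_{j\le r}a(\theta_j)^2,\qquad
W_*=\frac1{\sqrt r}\sum_ja(\theta_j)q(\theta_j)\,\mathbf u_j\mathbf v_j^\top .
$$

**Theorem 5.2 (Main).** For every selection rule in (V) or (F),

$$
\|G_v^\top(\hat W-W_*)G_l\|_F\approx0,\qquad\|\hat W\|_F\approx\bar a,
$$

and for every regular target,

$$
\mathrm{AC}(\hat W)\approx\mathbb E_{\rm test}\,\Phi\!\left(\frac{z^\top G_v^\top W_*G_l\,z'}{\sqrt2\,\bar a}\right).\tag{3}
$$

In particular, if $\|M\|\le\sqrt{d/n}$, the model is at chance on every regular target. The theorem also describes what a per-sample filter can do.

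**Corollary 5.3 (Bilinear scores).**

(a) For every filter $w$ in (F) with $\mathbb Ew<1$, there is a filter $\tilde w=\operatorname{sigmoid}(x^\top Ay+t)$ with $\mathbb E\tilde w=\mathbb Ew$ and the same limiting accuracy on every regular target.

(b) Let $w=\omega(x^\top Ay)$ for a fixed Lipschitz $\omega$, where $\|A\|_F=1$ and $\|A\|\to0$. With $\Sigma_w=\mathbb E[w\,zz'^\top]/\mathbb Ew$,

$$
\Big\|M-G_v\Sigma_wG_l^\top-\frac{\mathbb E\,\omega'(x^\top Ay)}{\mathbb Ew}\,A\Big\|_F\to0 .
$$

By (a), a deep filtering network has no advantage over a suitable bilinear score in this model. By (b), a cross-modal score adds a copy of the teacher matrix $A$ to the data, including its errors. This is an exact form of curation acting as distillation (Udandarao et al., 2025). A vision-side rule has no such term, however poor its teacher. This is one possible reason for the advantage of image embeddings reported by Wang et al. (2024a).

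## 6 Comparison with Baselines

### 6.1 Setup and Baselines

Consider concept pools with $1\le N_k=O(N/r)$ and $\tau_k=O(1/r)$. Encoders are orthonormal unless stated otherwise, so (3) reduces to (1). Call a rule *optimal* if it maximizes (1) up to $o(1)$. By Theorem 5.2, no rule in (V) beats an optimal rule in the limit.

The baselines are VAS, VAS-D, and the A- and V-optimal designs, each optimized exactly on the true latents. Let $\bar\theta=n/(rn_*)=\kappa\sqrt\alpha$ be the strength of an even allocation.

### 6.2 Results and Discussions

**Theorem 6.1 (Alignment versus design).**

(a) Algorithm 1 is optimal for every concept pool and target. If all $u_k\le\theta_*$, so is the score (2).

(b) Suppose $\alpha$ and $p<1$ are fixed and the pool is balanced, so that all $u_k=u=\bar\theta/p$. Then **VAS is optimal for every target if and only if $u\le\theta_*$**. In that case VAS-D is optimal for the uniform target. Also in that case, with unconstrained encoders, VAS attains at least $\sqrt3/2$ of the best limiting advantage over chance among rules based on latents.

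(c) Suppose all $N_k>n/r$. The A-optimal design is at chance if $\bar\theta\le1$. The V-optimal design is at chance if $\bar\theta\le\sqrt{\min_k\tau_k/\max_k\tau_k}$. These two statements hold for all our encoder classes. Conversely, if $\bar\theta\ge\theta_*$, the A-optimal design is optimal for the uniform target.

**Relation to optimal experimental design.** On a balanced pool with $1<u\le\theta_*$ and $pu\le1$, VAS is optimal and strictly above chance, while the A-optimal design learns nothing. With enough data, even allocation becomes optimal for the uniform target. The two principles are thus correct at different data scales.

**An example.** Take $\kappa=\sqrt2$, $p=0.6$, $\bar\theta=0.9$ and a uniform target. Let half of the concepts be twice as frequent as the rest, so that $u_k\in\{2,1\}$. Formula (1) gives the following limits.

| Rule | Strengths $n_k/n_*$ | Accuracy |
|---|---|---|
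| A- or V-optimal | 0.9 on all concepts | 50.0% |
| Random | 1.2 on half, 0.6 on half | 56.0% |
| VAS-D | 2 on 45% of concepts | 62.3% |
| Algorithm 1 | 1.8 on half | 62.8% |

VAS-D beats random sampling, which beats both classical designs. This is the order found with image embeddings in Table 4 of Wang et al. (2024a).

## 7 Conclusion

We computed the zero-shot accuracy of linear CLIP after selection, and used it to determine when variance alignment is optimal and why classical design can fail. The results assume linear encoders, Gaussian noise, near-global minimization, and a batch size that grows after the dimension. For joint rules that also inspect the caption noise, we prove only Lemma 5.1. The accuracy of the unrestricted best subset in hindsight is not determined here.

## Appendix A. Detailed Proofs

Constants $C$ do not depend on $d$ or $m$, while $C_m$ may depend on $m$. "W.h.p." means with probability tending to one. Random $o(1)$ terms tend to zero in probability for fixed $m$.

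We use Gaussian concentration, the standard bounds on extreme singular values of Gaussian matrices, and the inequalities of Weyl, Mirsky and von Neumann. We also use $\|\varphi(A)-\varphi(A')\|_F\le\operatorname{Lip}(\varphi)\|A-A'\|_F$ for symmetric matrices. The Gaussian Poincaré inequality gives

$$
\mathbb E\big|\|W\xi\|-\|W\|_F\big|\le2\|W\|.\tag{4}
$$

Let $Z,Z',\Xi,\Xi'$ have rows $z_i,z_i',\xi_i,\xi_i'$. Then $\|Z\|,\|Z'\|\le C\sqrt N r^{-1/4}$. In (F) this holds w.h.p., since $\mathbb E\|Z^\top Z/N-\mathbb Ezz^\top\|_F^2\le K^2r/N=o(1/r)$, and Section A.1 then applies conditionally on the latents.

W.h.p., $\|\Xi\|,\|\Xi'\|\le2\sqrt N$ and all $\|x_i\|,\|y_i\|\le2\sqrt d$.

### A.1 The loss

**Lemma A.1.** W.h.p., for all diagonal $D$ with entries in $\{0,\pm1\}$,

$$
\|Z^\top D\Xi'\|_F+\|\Xi^\top DZ'\|_F\le CNr^{-1/4}.
$$

*Proof.* For fixed $D$, the first term has mean at most $\sqrt d\|Z\|_F\le CNr^{-1/4}$ and is $\|Z\|$-Lipschitz in $\Xi'$. It exceeds its mean by $2\sqrt N\|Z\|$ with probability at most $e^{-2N}$. Take a union bound over the $3^N$ choices of $D$. The second term is symmetric. ∎

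**Proof of Lemma 5.1.** Each $W\in\mathcal B$ equals $br^{-1/2}UV^\top$ with $U,V\in\mathbb R^{d\times r}$ of operator norm at most one. Covering the two factors gives, for $\delta\in(0,1)$, a net $\mathcal N_\delta\subset\mathcal B$ with

$$
\log|\mathcal N_\delta|\le2rd\log(5/\delta),\qquad \mathcal B\subset\mathcal N_\delta+\tfrac\delta2\mathcal B+\tfrac\delta2\mathcal B.\tag{5}
$$

By symmetry it suffices to treat the image-to-text loss. Let $\ell(t_1,\dots,t_m)=\log(\frac1m\sum_ke^{t_k})$, which is 1-Lipschitz in the maximum norm. With $\ell$ evaluated at the negative similarities, this loss is

$$
-\langle W,\Gamma_S\rangle+\operatorname{avg}\ell+\operatorname{avg}\log\big(1+e^{s_{ii}-\ell}/m\big).\tag{6}
$$

All similarities are $O(d)$. We may therefore draw the batch indices independently, at a cost of $O(m^2d/n)=o(1)$.

*Step 1: remove the latents from the negatives.* We have

$$
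s_{ij}-\xi_i^\top W\xi_j'=z_i^\top G_v^\top Wy_j+\xi_i^\top WG_lz_j'.
$$

By the operator norm bounds, this $N\times N$ matrix has Frobenius norm at most $CNr^{-1/4}\|W\|_F$. Hence $\operatorname{avg}\ell$ is within $C\sqrt m\,r^{-1/4}$ of

$$
F_S(W)=\operatorname{avg}\ell\big(\xi_i^\top W\xi'_{j_1},\dots,\xi_i^\top W\xi'_{j_m}\big).
$$

The same calculation shows that $F_S$ is $C\sqrt m$-Lipschitz in $W$ for the Frobenius norm.

*Step 2: evaluate the negatives.* Let $\psi_m(t)=\mathbb E\ell(t\gamma)$ with $\gamma\sim\mathcal N(0,I_m)$. This function is even and convex. The variable $\ell(t\gamma)$ tends to $t^2/2$ almost surely. It lies between $\frac tm\sum\gamma_k$ and $\frac1m\sum e^{t\gamma_k}$, which are bounded in $L^2$. Thus $\psi_m(t)\to t^2/2$, locally uniformly by convexity.

Fix $\delta$ and condition on $\Xi'$. As a function of $\Xi$, $F_S(W)$ has Lipschitz constant at most

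$$
\sqrt m\,\|W\|\|\Xi'\|/n\le C\sqrt{m/(rN)} .
$$

It deviates from its conditional mean by $\delta$ with probability at most $2\exp(-\delta^2rN/(Cm))$. Since $r\to\infty$, w.h.p. no such deviation occurs for any $S$ and any $W\in\mathcal N_\delta$.

The conditional mean is the average of $\mathbb E\ell(\Lambda^{1/2}\gamma)$, where $\Lambda$ is the Gram matrix of $W\xi'_{j_1},\dots,W\xi'_{j_m}$. Each off-diagonal entry of $\Lambda$ has mean square at most

$$
\|\Xi'W^\top W\Xi'^\top\|_F^2/n^2\le C/r.
$$

For the diagonal, consider $\frac1N\sum_j|\|W\xi_j'\|-\|W\|_F|$. It has mean $O(r^{-1/2})$ by (4) and is $b/\sqrt{rN}$-Lipschitz in $\Xi'$. So w.h.p. it is at most $\delta$ on the whole net.

Using $\|\Lambda^{1/2}-(\operatorname{diag}\Lambda)^{1/2}\|\le\|\Lambda-\operatorname{diag}\Lambda\|^{1/2}$, we get

$$
\operatorname{avg}\big\|\Lambda^{1/2}-\|W\|_FI\big\|_F\le C_m(\delta+r^{-1/4}).
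$$

This bounds the distance from the conditional mean to $\psi_m(\|W\|_F)$. Extend from the net by Lipschitz continuity and let $\delta\downarrow0$. This gives $F_S(W)=\psi_m(\|W\|_F)+o(1)$, uniformly in $S$ and $W$.

*Step 3: bound the last term of (6).* Let $t=\frac14\log m$, and let $\bar s\le\ell$ be the mean negative similarity in the batch. Then

$$
0\le\log(1+e^{s_{ii}-\ell}/m)\le m^{-1/2}+(s_{ii}-\bar s-2t)_+\le m^{-1/2}+(s_{ii}-t)_++\frac{\bar s^2}{4t}.
$$

Since $\operatorname{avg}\bar s^2\le C$, it remains to show $\sup_{\mathcal B}\frac1N\sum_i(s_{ii}-t)_+\approx0$.

The latent-latent part of $s_{ii}$ is at most $Kb$. The two mixed parts have mean absolute value $O(r^{-1/4})$, by Lemma A.1 with $D$ holding their signs. The remaining part is $\eta_i(W)=\xi_i^\top W\xi_i'$. For each fixed $\beta$ and all large $r$,

$$
\mathbb Ee^{\beta\eta_i(W)}=\prod_j(1-\beta^2s_j(W)^2)^{-1/2}\le e^{\beta^2b^2}.
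$$

A Chernoff bound shows that the seminorm $\frac1N\sum_i|\eta_i(W)|$ is w.h.p. at most $C$ on $\mathcal N_{1/2}$. By (5), it is at most $2C$ on $\mathcal B$.

Given $\delta$, choose a constant $\beta$ with $\beta\delta N\ge\log|\mathcal N_\delta|+N$. Once $t'=t-Kb\ge\beta b^2$, we have $\mathbb Ee^{\beta(\eta_i-t')_+}\le2$. Another Chernoff bound gives $\frac1N\sum_i(\eta_i-t')_+\le\delta$ on $\mathcal N_\delta$ w.h.p. By (5) and the seminorm bound, it is at most $C\delta$ on $\mathcal B$. ∎

**Lemma A.2.** If $S$ is independent of both noises, then for each fixed $R$,

$$
\sup_{\|W\|_F\le R}\big(Q_S(W)-L_S(W)\big)_+\approx0.
$$

*Proof.* Drop the last term of (6), which is nonnegative. Step 1 and the passage to independent indices used only a bound on $\|W\|_F$, so it suffices to bound $F_S$ from below.

Half-spaces have VC dimension $d+1=o(n)$. Uniformly over unit vectors $v$, the empirical laws of $(v^\top\xi_i)_{i\in S}$ and $(v^\top\xi_i')_{i\in S}$ therefore tend to $\mathcal N(0,1)$ in Kolmogorov distance. Their second moments are bounded, so they also converge uniformly in 1-Wasserstein distance. Hence

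$$
F_S(W)\ge\operatorname{avg}_i\psi_m(\|W^\top\xi_i\|)-o(1).
$$

Fix $A>0$. Since $\psi_m$ is nondecreasing on $[0,\infty)$, we have $\psi_m(t)\ge\frac12\min(t^2,A)-\varepsilon_m$ with $\varepsilon_m\to0$. Let $v_j$ be the left singular vectors of $W\neq0$. By concavity,

$$
\min(\|W^\top\xi_i\|^2,A)\ge\sum_j\frac{s_j(W)^2}{\|W\|_F^2}\min\big(\|W\|_F^2(v_j^\top\xi_i)^2,A\big).
$$

The average of the right side is $\mathbb E\min(\|W\|_F^2\gamma_1^2,A)+o(1)$, uniformly in $W$. Let $A\to\infty$. ∎

### A.2 The noise after selection

For a square matrix $X$, let $\breve X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Define the unitarily invariant norm

$$
|X|_r=\Big(\frac1r\sum_{j\le r}s_j(X)^2\Big)^{1/2}\le\min\big(\|X\|,\|X\|_F/\sqrt r\big).
$$

Fix deterministic $U,V\in\mathbb R^{d\times r'}$ with orthonormal columns, where $r\le r'=o(d)$. Put $E=\operatorname{diag}(U,V)$ and $\mathcal G_X(\zeta)=E^\top(\zeta-\breve X)^{-1}E$. Call a random $d\times d$ matrix $X$ *isotropic* if

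$$
\|X\|\le2+o(1),\qquad\|\mathcal G_X(\lambda(\theta))-\theta^{-1}I\|=o(1)\quad\text{for each }\theta>1.\tag{7}
$$

Recall that the semicircle law $\mu$ on $[-2,2]$ satisfies $\int(\lambda(\theta)-t)^{-1}d\mu(t)=1/\theta$.

**Lemma A.3.** A matrix with i.i.d. $\mathcal N(0,1/d)$ entries is isotropic.

*Proof.* The norm bound is classical. Let $\varphi$ be bounded and Lipschitz, and equal to $(\lambda(\theta)-t)^{-1}$ near $[-2,2]$. By invariance under left and right rotations and transposition, $\mathbb E\varphi(\breve X)$ is a multiple of $I$. By the quarter-circle law, the multiple tends to $1/\theta$. For each unit vector $e$, the variable $e^\top\varphi(\breve X)e$ concentrates at speed $d$. Take a union bound over a $\frac14$-net of the unit sphere in the range of $E$, which has $9^{2r'}=e^{o(d)}$ points. ∎

**Lemma A.4.** Let $X$ be isotropic and $R$ fixed. Uniformly over $\Theta=UAV^\top$ with $\|\Theta\|_F^2\le Rr$,

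$$
\frac1r\sum_{j\le r}\big(s_j(\Theta+X)-\lambda(s_j(\Theta))\big)^2=o(1).
$$

*Proof.* The functions $(\zeta-t)^{-1}$ with $\zeta>3$ span a dense subspace of $C[-3,3]$. So (7) gives $\|E^\top\varphi(\breve X)E-(\int\varphi\,d\mu)I\|=o(1)$ for every continuous $\varphi$. Taking $\varphi(t)=(t-2+\varepsilon)_+$ shows that $\varphi(\breve X)$ has rank at least $2r'$ w.h.p. By Weyl's inequality,

$$
s_r(\Theta+X)\ge s_{r+r'}(X)\ge2-o(1).\tag{8}
$$

Now fix $\theta>1$ and $\zeta=\lambda(\theta)$. W.h.p. $\zeta-\breve X\succ0$. By Sylvester's law of inertia, the number of eigenvalues of $\breve X+E\breve AE^\top$ above $\zeta$ equals the number of eigenvalues of $\mathcal G_X(\zeta)^{1/2}\breve A\,\mathcal G_X(\zeta)^{1/2}$ above one. This is the number of positive eigenvalues of $\breve A-\mathcal G_X(\zeta)^{-1}$. By (7), it lies between

$$
\#\{j:s_j(\Theta)>\theta+o(1)\}\quad\text{and}\quad\#\{j:s_j(\Theta)>\theta-o(1)\},
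$$

uniformly in $A$.

Apply this on a fine finite grid in $(1,T+1]$, and use (8) below the grid. Since $\lambda$ is 1-Lipschitz, the error is uniformly $o(1)$ for all $j\le r$ with $s_j(\Theta)\le T$. At most $Rr/T^2$ indices remain, and each has error at most $4$ by Weyl's inequality. Let $T\to\infty$. ∎

We need the following published result.

**Spectrum universality** (Brailovskaya and van Handel, 2024, Sec. 2.2.1). Let $Y=Y_0+\sum_iY_i$ be a self-adjoint $D\times D$ matrix, with $Y_0$ deterministic and the $Y_i$ independent, centered and of norm at most $L$. Let $Y_G$ be Gaussian with the same mean and covariance. Put

$$
\sigma^2=\|\mathbb E(Y-Y_0)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|v'\|=1}\mathbb E|\langle v,(Y-Y_0)v'\rangle|^2.
$$

Under any coupling, the expected Hausdorff distance between the spectra of $Y$ and $Y_G$ is at most a universal constant times

$$
\sigma_*\sqrt{\log D}+L^{1/3}\sigma^{2/3}\log^{2/3}D+L\log D .
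$$

**Lemma A.5.** Let $H=\sqrt{n/d}\,\Gamma_S$ and $\Theta=\sqrt{n/d}\,M$. Under (V) or (F), $\|\Theta\|_F^2\le Cr$ and

$$
H=\Theta+X+\Delta,\qquad X\text{ isotropic},\qquad|\Delta|_r=o(1).
$$

Under (V), moreover, $\|\Theta\|\le C$.

*Proof.* Since $n/d=\alpha r$, any term of $\Gamma_S$ with Frobenius norm $o(1)$ can be put into $\Delta$. By Lemma A.1, this applies to the two latent-noise terms.

*Case (V).* First, $\|\Sigma_S\|\le\|Z\|\|Z'\|/n\le C/\sqrt r$, which gives both bounds on $\Theta$. Put $\hat C_S=\Xi_S^\top\Xi_S/n$ and

$$
X=\hat C_S^{-1/2}\,\Xi_S^\top\Xi_S'/\sqrt{nd}.
$$

Given $(S,\Xi)$, the matrix $\Xi_S'$ is standard Gaussian and $\hat C_S^{-1/2}\Xi_S^\top/\sqrt n$ has orthonormal rows. So $X$ has i.i.d. $\mathcal N(0,1/d)$ entries and is isotropic.

The noise-noise term of $H$ is $\hat C_S^{1/2}X$, so it suffices to bound $|\hat C_S^{1/2}-I|_r$. For fixed $S$, its mean is $O(\sqrt{d/n})$. By Mirsky's inequality it is $(rn)^{-1/2}$-Lipschitz in $\Xi$. A union bound makes it $O(r^{-1/2})$ for all $S$ at once.

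*Case (F).* Given $S$, the kept samples are i.i.d. with density $w/\mathbb Ew\le C$ relative to the pool law. Write $\mathbb E_w$ for their expectation, $\Sigma_w=\mathbb E_wzz'^\top$ and $M_0=\mathbb E_w\xi\xi'^\top$.

We have $\|\Sigma_w\|\le C/\sqrt r$ and $\mathbb E\|\Sigma_S-\Sigma_w\|_F^2\le K^2r/n\to0$. For $\|A\|_F=1$, Cauchy–Schwarz gives $|\mathbb E_wz^\top A\xi'|\le Cr^{-1/4}$, and likewise for the other mixed term. Hence

$$
\|M-G_v\Sigma_wG_l^\top-M_0\|_F\to0.\tag{9}
$$

It remains to study $X_1=(nd)^{-1/2}\sum_{i\in S}(\xi_i\xi_i'^\top-M_0)$. Condition each sample on $\|\xi\|,\|\xi'\|\le2\sqrt d$. The excluded event is exponentially unlikely. So this changes the joint law by $o(1)$ in total variation, changes $M_0$ by $o(1)$ in Frobenius norm, and keeps the density bounded.

Let $C_v=\mathbb E_w\xi\xi^\top$ and $C_l=\mathbb E_w\xi'\xi'^\top$. Bessel's inequality, applied to the density and the Hermite polynomials, bounds the Frobenius norms of

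$$
M_0,\qquad C_v-I,\qquad C_l-I,\qquad\mathbb E_w\big[(\xi\xi^\top-I)\otimes(\xi'\xi'^\top-I)\big]
$$

by $C$. With (9), this gives $\|M\|_F\le C$. Also $C_v,C_l\succeq I/C$, because every one-dimensional marginal has bounded density. Expanding the last expression shows

$$
\|\operatorname{Cov}_w(\xi\otimes\xi')-C_v\otimes C_l\|_F\le C.
$$

Put $X=C_v^{-1/2}X_1C_l^{-1/2}$. Its entries have covariance $(I+\Omega)/d$ with $\|\Omega\|_F\le C$. Since $\|(I+\Omega)^{1/2}-I\|_F\le\|\Omega\|_F$, its Gaussian model can be coupled to a matrix $X_0$ with i.i.d. $\mathcal N(0,1/d)$ entries, at mean squared Frobenius distance $O(1/d)$.

For $\breve X$ we have $\sigma\le C$, $\sigma_*\le C/\sqrt d$ and $L\le C/\sqrt r$. Since $r\gg\log^4d$, universality shows that the spectra of

$$
tEE^\top+\breve X\quad\text{and}\quad tEE^\top+\breve X_0
$$

are $o(1)$ apart. By a finite grid, this holds uniformly for bounded $t$. Taking $t=0$ gives $\|X\|\le2+o(1)$.

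Now let $\zeta=\lambda(\theta)>2$, and let $1/t$ be any eigenvalue of $\mathcal G_X(\zeta)$. Then $0<t\le\zeta+3$, and $\zeta$ is an eigenvalue of $tEE^\top+\breve X$. So some $\zeta'=\zeta+o(1)$ is an eigenvalue of $tEE^\top+\breve X_0$. Equivalently, $1/t$ is an eigenvalue of $\mathcal G_{X_0}(\zeta')$. By Lemma A.3 and continuity of the resolvent, $1/t=1/\theta+o(1)$. Thus $X$ is isotropic.

Finally, $X_1=C_v^{1/2}XC_l^{1/2}$ gives $\|X_1-X\|_F\le C$, so $|X_1-X|_r=o(1)$. ∎

### A.3 Proof of Theorem 5.2

Under (V), take $U=G_v$ and $V=G_l$. Under (F), move into $\Delta$ the part of $\Theta$ that comes from singular values of $M$ below $(rd)^{-1/4}$. That part has norm $O((r/d)^{1/4})$, and removing it changes neither $W_*$ nor $\bar a$. The remaining rank is $O(\sqrt{rd})=o(d)$. Choose $U,V$ whose ranges contain the remaining singular vectors and the columns of $G_v,G_l$.

*Step 1: $Q_S(\hat W)\approx\min_{\mathcal W}Q_S$.* If $b_1<\infty$, this follows from Lemma 5.1.

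In the unconstrained case, $|H|_r\le C$ gives $\langle W,\Gamma_S\rangle\le C\|W\|_F$ on $\mathcal W$. Choose $R$ so that $Q_S\ge3$ on $\mathcal W\cap\{\|W\|_F=R\}$. By Lemma A.2, $L_S\ge2$ there w.h.p. for large $B$. Since $L_S$ is convex and $L_S(0)\le\log2$, it is also at least $2$ farther along each ray. Hence $\|\hat W\|_F\le R$.

Let $W^\circ$ be the rank-$r$ truncation of $(\Theta+X)/\sqrt{\alpha r}$. It lies in $\mathcal B$ for a constant $b$. It minimizes $Q_S$ on $\mathcal W$ up to $o(1)$, because $|\Delta|_r=o(1)$. Now apply Lemma A.2 at $\hat W$ and Lemma 5.1 at $W^\circ$.

*Step 2: singular values.* Let $h(s)=\max_{a\in[b_0,b_1]}(as-a^2/2)$, so that $h'=\operatorname{clip}$. By von Neumann's inequality, for any matrix $H'$,

$$
\mathcal V(H'):=\max_{W\in\mathcal W}\Big[\frac{\langle W,H'\rangle}{\sqrt{\alpha r}}-\frac12\|W\|_F^2\Big]=\frac1r\sum_{j\le r}h\Big(\frac{s_j(H')}{\sqrt\alpha}\Big).
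$$

Step 1 says that $-Q_S(\hat W)\approx\mathcal V(H)$. For $a\in[b_0,b_1]$ we have $as-a^2/2\le h(s)-\frac12(a-\operatorname{clip}s)^2$. Together with Lemmas A.4 and A.5 and Mirsky's inequality, this gives

$$
\frac1r\sum_{j\le r}\big(\sqrt r\,s_j(\hat W)-a(\theta_j)\big)^2\approx0 .
$$

Thus $\|\hat W\|_F\approx\bar a$. Also $\|\hat W\|\approx0$, since either $b_1<\infty$ or $\theta_1\le C$.

*Step 3: the latent block.* Let $f(\theta)=h(\lambda(\theta)/\sqrt\alpha)$. This function is nondecreasing and constant on $[0,1]$, and $f'=aq/\sqrt\alpha$ is Lipschitz. Define

$$
\Psi(A)=f(0)+\frac1r\sum_{j\le d}\big(f(s_j(A))-f(0)\big).
$$

Up to a constant, $\Psi(A)$ equals $\frac1{2r}\operatorname{Tr}f(|\breve A|)$. So its gradient is $(C/r)$-Lipschitz in Frobenius norm, and $\nabla\Psi(\Theta)=W_*/\sqrt{\alpha r}$.

At most $Cr$ of the $\theta_j$ exceed one. The capacity condition and Lemma A.4 therefore give $\mathcal V(H)=\Psi(\Theta)+o(1)$.

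For $T\in\mathbb R^{r\times r}$, write $\tilde T=G_vTG_l^\top$. Uniformly over $T$ of bounded Frobenius norm, Lemma A.4 gives

$$
\begin{aligned}
-Q_S(\hat W)+\langle\hat W,\tilde T\rangle
&\le\mathcal V(H+\sqrt{\alpha r}\,\tilde T)\\
&\le\Psi(\Theta+\sqrt{\alpha r}\,\tilde T)+o(1)\\
&\le\Psi(\Theta)+\langle W_*,\tilde T\rangle+C\|T\|_F^2+o(1).
\end{aligned}
$$

Put $D=G_v^\top(\hat W-W_*)G_l$, whose Frobenius norm is bounded. Since $-Q_S(\hat W)\approx\Psi(\Theta)$, the choice $T=D/(2C)$ gives $\|D\|_F\approx0$.

*Step 4: accuracy.* For a test triple,

$$
x^\top\hat W(y-\tilde y)=z^\top G_v^\top\hat WG_lz'+\xi^\top\hat W(\xi'-\tilde\xi')+\text{rest}.
$$

Each term in the rest pairs a latent with an independent vector. By regularity, its mean square is $O(r^{-1/2})$.

The second term equals $\sqrt2\|\hat W^\top\xi\|\gamma_1$, with $\gamma_1$ standard normal and independent of $\xi$ and the latents. By (4) and Step 2, its $L^1$ distance from $\sqrt2\,\bar a\gamma_1$ is $\approx0$.

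For the first term, the SVD of $D$ and Cauchy–Schwarz give

$$
\mathbb E|z^\top Dz'|\le\frac K{\sqrt r}\sum_js_j(D)\le K\|D\|_F\approx0 .
$$

So the margin is close in $L^1$ to $z^\top G_v^\top W_*G_lz'+\sqrt2\,\bar a\gamma_1$. This variable has bounded density, because $\bar a\ge a(0)$ is bounded away from zero. Formula (3) follows. ∎

### A.4 Proof of Corollary 5.3

(a) Let $w_1=(1-1/d)w+\mathbb Ew/d$. For fixed $d$, its values are bounded away from $0$ and $1$. Consider

$$
(A,t)\mapsto\mathbb E\big[\log(1+e^{x^\top Ay+t})-w_1\,(x^\top Ay+t)\big].
$$

This convex function dominates a positive multiple of $\mathbb E|x^\top Ay+t|$, which is a norm since $(x,y)$ has a density. It therefore has a minimizer. Stationarity gives $\mathbb E\tilde w=\mathbb Ew$ and $\mathbb E[\tilde w\,xy^\top]=\mathbb E[w_1xy^\top]$.

Thus $M$ changes by $O(1/d)$ in Frobenius norm, which preserves the capacity condition. Both $W_*$ and $\bar a$ are Lipschitz in $M$, so (3) changes by $o(1)$, as in Step 4.

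(b) Gaussian integration by parts in $\xi'$ gives $\mathbb E[w\,\xi\xi'^\top]=\mathbb E[\omega'\xi x^\top]A$. Since $\omega'$ is bounded, Bessel's inequality bounds $\|\mathbb E[\omega'(\xi\xi^\top-I)]\|_F$, and Cauchy–Schwarz bounds $\|\mathbb E[\omega'\xi z^\top]\|_F$. Hence

$$
\big\|\mathbb E[w\,\xi\xi'^\top]-(\mathbb E\omega')A\big\|_F\le C\|A\|\to0.
$$

Now use (9). ∎

### A.5 Proof of Theorem 6.1

In a concept pool, $\Theta_S=\operatorname{diag}(n_k/n_*)$. For orthonormal encoders $a$ is constant, so (3) gives (1). Note that $n_*=\sqrt\alpha\,d/\kappa\to\infty$.

Write $g=F\circ q$, where $F(v)=\Phi(\kappa v/\sqrt2)-\frac12$ is increasing and strictly concave on $[0,\infty)$. Then $g$ is Lipschitz, zero on $[0,1]$, and increasing and strictly concave on $[1,\infty)$. Hence $\theta g'-g$ is strictly decreasing on $(1,\infty)$, and it is positive near $1$.

At $\theta=\sqrt3$ we have $\theta q'=q$, so $\theta g'-g=qF'(q)-F(q)<0$. Thus $g(\theta)/\theta$ is nondecreasing up to a unique $\theta_*\in(1,\sqrt3)$ and strictly decreasing afterwards. It follows that each $\hat g_k$ is concave and dominates $g$.

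(a) The value in Step 2 of the algorithm bounds $\operatorname{Adv}(S)$ for every $S$. If two coordinates of a maximizer lie in their intervals $(0,t_k)$, the objective is linear in a transfer between them. We can therefore move one of them to an endpoint without loss. After repeating this, $\hat g_k(\theta_k)=g(\theta_k)$ for all but one $k$. That coordinate costs $O(1/r)$, and rounding costs $O(1/n_*)$. If all $u_k\le\theta_*$, the program is linear with slopes $\tau_kg(u_k)/u_k$, which gives (2).

(b) If $u\le\theta_*$, the score (2) is a constant multiple of VAS, so VAS is optimal. VAS-D maximizes $\sum_kn_k^2$, so it keeps whole concepts with at most one exception. This is optimal for the uniform target.

If $u>\theta_*$, take distinct weights with $r\tau_k\to1$ uniformly. VAS keeps whole concepts, and its advantage tends to $pg(u)=\bar\theta g(u)/u$. Let $t=\max(\bar\theta,\theta_*)<u$. Giving strength $t$ to a fraction $\bar\theta/t$ of the concepts yields $\bar\theta g(t)/t$, which is strictly larger.

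For unconstrained encoders, with $\theta_k=n_k/n_*$, formula (3) gives the advantage

$$
\sum_k\tau_kF\big(q(\theta_k)\lambda(\theta_k)/\bar\lambda\big),\qquad\bar\lambda^2=\frac1r\sum_k\lambda(\theta_k)^2,\qquad 2\le\bar\lambda\le\lambda(u).
$$

By concavity of $F$, this is at most $\frac{\lambda(u)}2\operatorname{Adv}(S)$ for every $S$. For VAS it is at least $\operatorname{Adv}(S)-O(1/r)$, since whole concepts have $\lambda(\theta_k)\ge\bar\lambda$. When $u\le\theta_*$, VAS maximizes $\operatorname{Adv}$ up to $o(1)$, and $2/\lambda(u)\ge2/\lambda(\sqrt3)=\sqrt3/2$.

(c) The V-optimal design minimizes $\sum_k\tau_k/n_k$. Let $j$ have the smallest count, so that $n_j\le n/r<N_j$. Moving one pair from another concept $k$ with $n_k\ge2$ to $j$ cannot help, so

$$
\frac{\tau_k}{n_k(n_k-1)}\ge\frac{\tau_j}{n_j(n_j+1)}.
$$

With $\rho^2=\max_k\tau_k/\min_k\tau_k$, this gives $n_k\le\rho(n_j+1)+1$ for all $k$. Hence every strength is at most $\rho\bar\theta+o(1)$. If $\rho\bar\theta\le1$, then $\|W_*\|_F\to0$, and the accuracy is $\approx\frac12$ for every encoder class.

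The A-optimal design obeys the same bound with $\rho=1$, so all its strengths are $\bar\theta+o(1)$. It is therefore at chance when $\bar\theta\le1$.

If $\bar\theta\ge\theta_*$, then $g$ agrees at $\bar\theta$ with its concave envelope on $[0,\infty)$. By Jensen's inequality, every subset has advantage at most $g(\bar\theta)$ for the uniform target. The A-optimal design attains this value up to $o(1)$. ∎
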